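# NONPARAMETRIC VARIANCE ESTIMATION UNDER CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a sample of size $n$ from $(X,Y)\in[0,1]^d\times\mathbb R$ contains a fraction $\varepsilon$ of outliers. We find the minimax mean squared error for estimating $\mathrm{Var}(Y|X=x_0)$, up to constants and uniformly in $\varepsilon$. The regression and variance functions have arbitrary known Hölder smoothness. The design density is bounded below and as smooth as the variance function, and the errors are Gaussian or have a bounded moment of order $p\ge4$. If the regression function is rough enough, roughness and contamination interact: the rate can exceed, by a power of $n$, both the uncontaminated rate and the total variation modulus of continuity. In this regime Huber's model is easier than adversarial replacement by an exact power of $\log n$. The optimal estimators do not require knowledge of $\varepsilon$.

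AMS Classification: 62 G 08, 62 G 35, 62 C 20

Key words: variance function, robust estimation, minimax rate, Huber contamination, adversarial contamination.

## 1. Introduction

Let $(X,Y)\in[0,1]^d\times\mathbb R$ have law $P$, design density $g$, regression function $f(x)=E(Y|X=x)$ and variance function $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. We want to estimate $\sigma^2(x_0)$ at a fixed point when $f$ and $g$ are unknown and some observations are wrong.

A function belongs to $\mathrm{Lip}_\alpha(L)$ if its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Fix $\beta,\gamma>0$ and $0<g_*\le1\le L$, and assume

$$f\in\mathrm{Lip}_\beta(L),\qquad \sigma^2,g\in\mathrm{Lip}_\gamma(L),\qquad g\ge g_* .\tag{1.1}$$

For $4\le p<\infty$, let $\mathcal P_p$ consist of the laws satisfying (1.1) and $E(|Y-f(X)|^p\,|X)\le L$. The case $p=4$ is the setting of Stadtmüller and Tsybakov (1992). By $\mathcal P_\infty$ we denote the laws satisfying (1.1) for which $Y$ is *Gaussian* given $X$. Put

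$$u=\frac d\gamma,\qquad v=\frac d{2\beta},\qquad s_1=\frac p{p-2},\qquad s_2=\frac p{p-1},$$

with $s_1=s_2=1$ for $p=\infty$, and

$$r_0=\max\{n^{-1/(2+u)},\ n^{-2/(2+u+v)}\}.\tag{1.2}$$

We consider three models for the observations $(X_i,Y_i)_{i=1}^n$.

**(A)** An adversary, who knows $P$ and may randomize, inspects an i.i.d. sample from $P$ and replaces at most $\varepsilon n$ of its members.

**(H)** The observations are i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary (Huber (1964)).

**(R)** The observations are i.i.d. and only the responses are contaminated: $X_i$ has density $g$, and $Y_i$ has conditional law $(1-\varepsilon)P(\cdot|X_i)+\varepsilon Q(\cdot|X_i)$.

We first define an estimator aimed at a given accuracy $\delta\in[r_0,1]$. Let $B\subset[0,1]^d$ be a cube of side $b=\delta^{1/\gamma}$ containing $x_0$. Put $M=\lceil c_0\log n\rceil$ if the model is (H) and $n\delta^v<1$, and put $M=1$ otherwise. Divide $B$ into equal cubes $I$, called cells, whose side $h$ is as large as possible subject to

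$$nh^d\le\min\{n\delta^v,\ (6LM)^{-1}\}.\tag{1.3}$$

Let $\ell=\lceil\max(\beta,\gamma)\rceil$. Let $G_B$ be the kernel of the projection onto polynomials of degree at most $\ell$ in $L_2(B)$, and $G_I$ the kernel for degree at most $2\ell$ in $L_2(I)$. Extend both by zero and put $k=G_B(x_0,\cdot)$.

We use the first $N$ observations, where $N$ is an independent Poisson variable with mean $m=n/2$. If $N>n$, the estimate is $0$. Write $[z]_a^{a'}$ for the point of $[a,a']$ nearest to $z$, and put $T_j=\delta^{1-s_j}$, $j=1,2$. Define

$$\hat g(x)=\Big[\frac1m\sum_iG_B(x,X_i)\Big]_{g_*}^L,\qquad U=\frac1m\sum_ik(X_i)\hat g(X_i)\min(Y_i^2,T_1).\tag{1.4}$$

The effect of $f$ is removed using pairs of observations in the same cell. Each pair receives a weight depending on the number $N_I$ of observations in its cell. Let

$$w(j)=\frac{(-1)^j}{M(j+1)}\binom M{j+1},\qquad W(z)=e^{-z}\sum_{j\ge0}w(j)\frac{z^j}{j!}.\tag{1.5}$$

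Take $\Phi(y,y')=[yy']_{-T_2}^{T_2}$ if $p<\infty$, and $\Phi(y,y')=\cos(y-y')$ if $p=\infty$. Put

$$V_I=\frac{w(N_I-2)}{m^2}\sum_{i\ne j}k(X_i)G_I(X_i,X_j)\Phi(Y_i,Y_j),\qquad V=\sum_I\frac{V_I}{W(m\int_I\hat g)},\tag{1.6}$$

with $V_I=0$ if $N_I<2$, and

$$\hat\sigma^2_\delta=\Big[\frac{U-V}{\hat g(x_0)^2}\Big]_0^L\quad(p<\infty),\qquad \hat\sigma_\delta^2=-\log\Big[\frac V{\hat g(x_0)^2}\Big]_{e^{-L}}^1\quad(p=\infty).\tag{1.7}$$

For $M=1$, only cells with exactly two points contribute to $V$. For large $M$, crowded cells are used to estimate and subtract the contribution of spurious pairs.

Finally, we eliminate $\delta$ by a recursion in the spirit of Lepski (1991). With $\delta_j=2^{-j}$, let

$$\tilde\sigma_0^2=\hat\sigma_1^2,\qquad \tilde\sigma_j^2=\tilde\sigma_{j-1}^2+\big[\hat\sigma_{\delta_j}^2-\tilde\sigma_{j-1}^2\big]_{-C_1\delta_j}^{C_1\delta_j}.\tag{1.8}$$

Let $\tilde\sigma^2$ be the value at the last $j$ with $\delta_j\ge r_0$. It does not depend on $\varepsilon$. Averaging over $N$ removes the randomization without increasing the risk.

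Unless indicated otherwise, constants depend only on $d,\beta,\gamma,p,L,g_*$.

**Theorem 1.** Let $4\le p\le\infty$. There are constants $c_0,C_1,C>0$ such that, for all $n\ge2$, $0\le\varepsilon\le1/2$, $P\in\mathcal P_p$ and every admissible contamination,

$$E\big((\tilde\sigma^2-\sigma^2(x_0))^2\big)\le Cr^2,$$

where $r$ is as follows.

(i) In model (A),

$$r=\max\Big\{r_0,\ \ \varepsilon^{1/(u+s_1)},\ \ \Big(\frac\varepsilon n\Big)^{1/(u+v+s_2)}\Big\}.\tag{1.9}$$

(ii) In model (H),

$$r=\max\Big\{r_0,\ \ \varepsilon^{1/(u+s_1)},\ \ \Big(\frac\varepsilon{n\log n}\Big)^{1/(u+v+s_2)}\Big\}.\tag{1.10}$$

(iii) In model (R), $r=\max\{r_0,\ \varepsilon^{1/s_1}\}$.

**Remarks:** We state earlier rates in root mean square. Hall and Carroll (1989) asked how much an unknown mean costs in variance estimation. Their rate, and that given by Stadtmüller and Tsybakov (1992) for a multivariate recursive procedure, is $\max\{n^{-1/(2+u)},n^{-1/(1+v)}\}$. It was believed to be optimal. Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) showed that on a grid the correct second term is $n^{-1/v}$.

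For random design and $d=1$, Shen, Gao, Witten and Han (2020) obtained $r_0$. The gain comes from unusually close pairs of design points, as in Robins, Li, Tchetgen and van der Vaart (2008), whose projection statistics underlie (1.6). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat a constant variance with a rough design density, where the rate changes for $1<\beta<d/4$. None of these results allows outliers.

Stadtmüller and Tsybakov contrast estimators that are quadratic in the responses with the M-estimates of scale of Härdle and Tsybakov (1988). Robust estimates based on differences were studied by Boente, Ruiz and Zamar (2010). This leaves the question of how well one estimator can resist both outliers and a rough mean. To our knowledge the minimax rate has not been determined before.

A general lower bound in model (H) is the maximum of the uncontaminated rate and the total variation modulus of continuity (Chen, Gao and Ren (2018)). It is sharp in many problems, including pointwise density estimation (Liu and Gao (2019)). Here the modulus has order $\varepsilon^{1/(u+s_1)}$, by Theorem 1(ii) with $n\to\infty$ and Step 1 in the proof of Theorem 2. One might therefore expect the last terms of (1.9) and (1.10) to be removable. The next result shows that they are not.

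**Theorem 2.** Let $4\le p\le\infty$. There are constants $c,n_0>0$ such that, in each of the three models, for all $n\ge n_0$ and $0\le\varepsilon\le1/2$,

$$\inf_{\hat\sigma^2}\ \sup\ E\big((\hat\sigma^2-\sigma^2(x_0))^2\big)\ge cr^2 .$$

Here $r$ is as in Theorem 1, the infimum is over all estimators, and the supremum is over $P\in\mathcal P_p$ and admissible contaminations. The bound holds even if $\varepsilon$ is known and $g\equiv1$. In model (A) the adversary need only change responses.

**Remark:** Suppose that $v>u+2+2(s_1-s_2)$. For $\varepsilon=n^{-a}$, with $a$ in a nonempty open interval, the last term of (1.9) or (1.10) then exceeds the other terms by a power of $n$.

For Gaussian errors this condition is $v>u+2$, which is exactly when the mean affects $r_0$. The rate $r_0$ then survives $O(1/r_0)$ adversarial outliers, or $O(r_0^{-1}\log n)$ expected Huber outliers, and no more. For example, if $d=\gamma=10$ and $\beta=1$, then $r_0=n^{-1/4}$. The modulus suggests that $\sqrt n$ outliers are harmless, but in model (A) they slow the rate to $n^{-3/14}$.

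The closest related phenomena occur in testing. An interaction term with a logarithmic gain appears in tolerant testing of discrete distributions (Canonne, Jain, Kamath and Li (2022)). Canonne, Hopkins, Li, Liu and Narayanan (2023) separate oblivious from adaptive contamination in Gaussian mean testing. The weights (1.5) are modelled on the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu (2016).

We make no claim for rougher design densities than those in (1.1). Also, unlike the procedure of Stadtmüller and Tsybakov, our estimators use memory that grows with $n$.

## 2. Proofs

Positive constants $c,C$ may change from line to line.

**Proof of Theorem 1.** Fix the model, let $r$ be its rate, and take $\delta\in[r,1]$. Put

$$\lambda=nh^d,\qquad\lambda_I=m\int_Ig,\qquad D=n^2b^dh^d,\qquad\rho^2=r^2(r/\delta)^u .$$

There are $D/\lambda^2$ cells. Call a random variable $Z$ *small* if $|Z|\le C\delta+\Xi$, where $\Xi\ge0$ and $E\Xi^2\le C\rho^2$. The main task is to show that $\hat\sigma_\delta^2-\sigma^2(x_0)$ is small.

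The estimator is bounded and $\Pr(N>n)\le e^{-cn}\le C\rho^2$. We may therefore prolong the sample and disregard this event. The first $N$ uncontaminated observations then form a Poisson process with intensity $mP$. In (A), at most $\varepsilon n$ of its points are replaced. In (H), each point is replaced independently with probability $\varepsilon$, and the result is again a Poisson process.

*Step 1. The parameters.* Since $\delta\ge r\ge r_0$,

$$\frac1{n\delta^u}+\frac1{n^2\delta^{u+v}}\le2\rho^2.\tag{2.1}$$

Also $nb^d\ge1$. Hence (1.3) and $h\le b$ give

$$\lambda\asymp\min(n\delta^v,1/M),\qquad M\lambda_I\le1/12,\qquad h^{2\min(\beta,\gamma)}\le\delta .$$

If $c_0$ is small enough, then

$$e^{3M}\le C\min\{\delta^{-1/2},\ nr^{2+u}\}.\tag{2.2}$$

This is clear for $M=1$. Otherwise $\delta<n^{-1/v}$. Together with $n\delta^{2+u}\ge1$, this forces $v>u+2$. Since $nr^{2+u}\ge n^{(v-u-2)/(2+u+v)}$, both entries of the minimum are at least a fixed positive power of $n$, and (2.2) follows.

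Next,

$$D^{-1}\exp(4M^2\lambda_I)\le C\rho^2.\tag{2.3}$$

Indeed, if $n\delta^vM^2\le1$, the exponential is bounded and $D\asymp n^2\delta^{u+v}$, so (2.1) applies. Otherwise $\lambda\ge cM^{-2}$. The left side is then at most $CM^2e^M/(n\delta^u)$, and (2.2) applies.

In models (A) and (H) we have $\varepsilon\le\delta^{u+s_1}\le\delta^{u+s_2}$. Thus

$$\frac{\varepsilon T_1}{b^d}\le\delta,\qquad \frac{\varepsilon nT_2}{MD}\le C\delta\Big(\frac\varepsilon{\delta^{u+s_2}}+\frac\varepsilon{Mn\delta^{u+v+s_2}}\Big)\le C\delta.\tag{2.4}$$

If $n\delta^v\ge1$, the second term in parentheses is at most the first. If $n\delta^v<1$, it is bounded because of the last term in (1.9) or (1.10).

*Step 2. The weights.* We have $|w(j)|\le\min(M^j,2^M)$, and $w(j)=0$ for $j\ge M$. In terms of the Laguerre polynomial $\mathcal L_M(z)=\sum_i\binom Mi(-z)^i/i!$,

$$W(z)=e^{-z}\,\frac{1-\mathcal L_M(z)}{Mz}.$$

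It is classical that $|\mathcal L_M(z)|\le e^{z/2}$ for $z\ge0$ (Szegő (1975), Section 7.21). Moreover, if $\xi$ is Poisson with mean $z$, then $W(z)=Ew(\xi)$ and $W'(z)=E(w(\xi+1)-w(\xi))$. Therefore

$$|W(z)|\le\frac2{Mz}\quad(z>0),\qquad |W(z)|\le e,\quad|W'(z)|\le6M\quad(0\le Mz\le1).\tag{2.5}$$

Since $W(0)=1$, we have $W(z)\ge1/2$ for $0\le Mz\le1/12$. This covers $z=\lambda_I$ and $z=m\int_I\hat g$.

*Step 3. Linear statistics.* Suppose that $\psi(x,y)$ vanishes for $x\notin B$, that $|\psi|\le CT_1b^{-d}$, and that $E_P(\psi^2|X)\le Cb^{-2d}$. Then

$$\frac1m\sum_i\psi(X_i,Y_i)-\int\psi\,dP\quad\text{is small}.\tag{2.6}$$

Without contamination, this variable is centered and has variance at most $C/(nb^d)\le C\rho^2$. Replacing $N'$ points changes it by at most $CN'T_1/(nb^d)$. In (A) this is $O(\delta)$ by (2.4).

In (H), $N'$ is Poisson with mean $\varepsilon m$. The bound on the change then has mean $O(\delta)$ and variance at most $C\delta T_1/(nb^d)\le C\rho^2$, because $s_1\le2$.

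In (R) we have $\varepsilon T_1\le\delta$ and $\varepsilon T_1^2\le1$. So the expectation changes by $O(\delta)$ and the variance bound persists. This proves (2.6).

By scaling, $|G_B|\le Cb^{-d}$. Polynomial reproduction and Taylor's formula give

$$\sup_{x\in B}\Big|\int G_B(x,z)H(z)\,dz-H(x)\Big|\le C\delta\qquad\text{for }H\in\mathrm{Lip}_\gamma(C).\tag{2.7}$$

Apply (2.6) to the finitely many coefficients of the polynomial in (1.4), in a uniformly bounded basis on $B$. With (2.7), this shows that $\Delta=\sup_B|\hat g-g|$ is small.

Let $p<\infty$, and let $U^*$ be $U$ with $g$ in place of $\hat g$. The truncation bias is at most $CT_1^{1-p/2}=C\delta$. Thus $U^*-\int kg^2(\sigma^2+f^2)$ is small. Also $|U-U^*|\le\Delta S_1$, where

$$S_1=\frac1m\sum_i|k(X_i)|\min(Y_i^2,T_1).$$

By (2.6), $(S_1-C)_+$ is small. Since $\Delta\le L$, we have $\Delta S_1\le C\Delta+L(S_1-C)_+$. Consequently

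$$U-\int kg^2(\sigma^2+f^2)\quad\text{is small}.\tag{2.8}$$

*Step 4. Pairs without contamination.* Put $F=f$ for $p<\infty$, and $F=e^{-\sigma^2/2}(\cos f,\sin f)$ for $p=\infty$. For independent responses at $x$ and $x'$,

$$E\Phi(Y,Y')=F(x)\cdot F(x')+O(\delta),\qquad E\Phi(Y,Y')^2\le C.\tag{2.9}$$

For $p=\infty$ the first relation is exact. For $p<\infty$ the product $YY'$ has a bounded $p$-th moment, so the truncation bias is at most $CT_2^{1-p}=C\delta$.

Write $\chi_I=m^{-2}k(x)G_I(x,x')\Phi(y,y')$. Then $|\chi_I|\le C|\Phi|/D\le CT_2/D$. If the observations in $I\times\mathbb R$ are Poisson with intensity $\Lambda$ of total mass $|\Lambda|$, conditioning on $N_I$ gives

$$EV_I=W(|\Lambda|)\iint\chi_I\,d\Lambda\,d\Lambda.\tag{2.10}$$

Let $V^*=\sum_IV_I/W(\lambda_I)$ and $S_2=\sum_I|V_I|$. A superscript $\circ$ indicates uncontaminated data. Let $\Pi$ be the projection in $L_2(B)$ with kernel $\sum_IG_I$. By (2.9) and (2.10),

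$$EV^{*\circ}=\int kg^2|F|^2-\int_B\big(kgF-\Pi(kgF)\big)\cdot\big(gF-\Pi(gF)\big)+O(\delta).$$

On each cell, $gF$ is within $Ch^{\min(\beta,\gamma)}$ of a polynomial of degree at most $\ell$. The product of this polynomial with $k$ has degree at most $2\ell$. Hence the second integral is $O(h^{2\min(\beta,\gamma)})$, and

$$EV^{*\circ}=\int kg^2|F|^2+O(\delta).\tag{2.11}$$

Let $\xi$ be Poisson with mean $\lambda_I$. Conditioning on the design and using Minkowski's inequality, we get

$$E|V_I^\circ|\le\frac{C\lambda^2}DE|w(\xi)|\le\frac{C\lambda^2}D,$$

$$E(V_I^\circ)^2\le\frac{C\lambda^2}{D^2}E\big((\xi+1)(\xi+2)w(\xi)^2\big)\le\frac{C\lambda^2}{D^2}e^{4M^2\lambda_I}.$$

Summing and using (2.3) gives

$$\sum_IE|V_I^\circ|\le C,\qquad\sum_IE(V_I^\circ)^2\le C\rho^2.\tag{2.12}$$

Different cells are independent. Thus, without contamination,

$$V^*-\int kg^2|F|^2\quad\text{and}\quad(S_2-C)_+\quad\text{are small}.\tag{2.13}$$

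*Step 5. Pairs with contamination.* We show that (2.13) holds in all three models. In (R), (2.9) remains valid because $\varepsilon T_2\le\delta$ and $\varepsilon T_2^2\le1$. So Step 4 applies unchanged.

For arbitrary data, $V_I$ vanishes unless $N_I\le M+1$. Therefore

$$|V_I|\le Ce^MT_2/D.\tag{2.14}$$

In (A), $M=1$ and at most $2\varepsilon n$ cells are altered. By (2.4), $V^*$ and $S_2$ change by $O(\delta)$.

In (H), the expected number of altered cells is at most $\varepsilon n$. Use (2.2)–(2.4), (2.12), (2.14) and $T_2\le\delta^{-1/3}$ to obtain

$$\sum_IE|V_I|\le C+CMe^M\delta\le C,\qquad\sum_IEV_I^2\le C\rho^2+\frac{CMe^{2M}\delta T_2}D\le C\rho^2 .$$

The cells are still independent, so only the bias remains to be bounded. Let $q_I$ be the total variation norm of the difference between the contaminated and uncontaminated intensities on $I\times\mathbb R$. Then $\sum_Iq_I\le\varepsilon n$. We claim that

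$$|EV_I-EV_I^\circ|\le\frac{CT_2\,q_I}{MD}.\tag{2.15}$$

If $Mq_I\le1/2$, both intensities have mass at most $1/M$. The double integral in (2.10) is then $O(T_2/(M^2D))$ and changes by $O(T_2q_I/(MD))$. The factor $W$ is bounded and changes by at most $6Mq_I$. This gives (2.15).

If $Mq_I>1/2$, both masses are at most $2q_I$. The first inequality in (2.5) then bounds each expectation separately by the right side of (2.15).

Summing (2.15) and using (2.4) shows that $EV^*-EV^{*\circ}=O(\delta)$. This proves (2.13) in (H).

*Step 6. Conclusion.* By (1.3) and (2.5), $|V-V^*|\le C\Delta S_2$, which is small as in Step 3. Now use (2.7), (2.8) and (2.13). For $p<\infty$ they show that $U-V-(g^2\sigma^2)(x_0)$ is small. For $p=\infty$ they show that $V-(g^2e^{-\sigma^2})(x_0)$ is small.

Since $\hat g\ge g_*$ and $\Delta$ is small, there is a constant $C_1$ such that, whenever $\delta_j\ge r$,

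$$|\hat\sigma_{\delta_j}^2-\sigma^2(x_0)|\le C_1\delta_j+\Xi_j,\qquad E\Xi_j^2\le Cr^2(r/\delta_j)^u .$$

Use this $C_1$ in (1.8). For these $j$, induction gives

$$|\tilde\sigma_j^2-\sigma^2(x_0)|\le C_1\delta_j+\max_{i\le j}\Xi_i .$$

This is immediate if the increment is not truncated. If a positive increment is truncated, the upper bound follows from $\tilde\sigma_j^2\le\hat\sigma_{\delta_j}^2$, and the lower bound follows from the induction hypothesis and $\delta_{j-1}=2\delta_j$. Negative increments are symmetric.

The last such $j$ has $\delta_j<2r$, and all later increments total at most $2C_1r$ in absolute value. Finally, $\sum_{\delta_i\ge r}E\Xi_i^2\le Cr^2$ because $u>0$. The theorem follows. ∎

**Proof of Theorem 2.** Take $g\equiv1$. Multiplying $Y$ by a fixed small constant allows us to regard the bounds on $f$, $\sigma^2$ and the moments as sufficiently large constants.

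We treat the terms of $r$ separately. Each time, $\delta$ is $\eta$ times the term in question, where $\eta>0$ is a small constant. By Le Cam's inequality it suffices to construct two priors with the following properties: $\sigma^2(x_0)$ is constant under each, the two values differ by at least $\delta/2$, and the laws of the data have total variation distance (TV) at most $1/2$.

Put $b=\delta^{1/\gamma}$ and $\kappa(x)=\kappa_0((x-x_0)/b)$. Here $\kappa_0$ is smooth and supported in $[-1,1]^d$, with $0\le\kappa_0\le1$ and $\kappa_0(0)=1$. Then $\delta\kappa^2\in\mathrm{Lip}_\gamma(C)$.

*Step 1. The terms not involving $\beta$.* The conditional laws $\mathcal N(0,1)$ and $\mathcal N(0,1+\delta\kappa^2)$ give samples with Kullback–Leibler divergence at most $Cn\delta^{2+u}$. This yields $n^{-1/(2+u)}$.

For one observation, these laws have $\mathrm{TV}\le C\delta^{1+u}$. When $p<\infty$, replace the second by

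$$(1-\delta^{s_1}\kappa^2)\,\mathcal N(0,1)+\delta^{s_1}\kappa^2\,\mathrm{Unif}\{\pm\delta^{-1/(p-2)}\}.$$

Its $p$-th moment is bounded and its variance is $1+(\delta-\delta^{s_1})\kappa^2$. For every $p$ we thus have two admissible laws with $\mathrm{TV}\le C\delta^{u+s_1}$.

If this distance is at most $\varepsilon/10$, their Huber neighborhoods intersect. In (A), a maximal coupling of the responses transforms one sample into the other. By Markov's inequality it exceeds the budget with probability at most $1/10$, in which case the adversary does nothing. This gives $\varepsilon^{1/(u+s_1)}$ in both models.

With $\kappa\equiv1$, the conditional laws have $\mathrm{TV}\le C\delta^{s_1}$. This gives $\varepsilon^{1/s_1}$ in (R).

If $v\le u+2$, the remaining terms are dominated, up to constants, by those already obtained. Indeed, the second term of $r_0$ is at most the first, and $nt^{u+v+s_2}\ge\varepsilon$ whenever $nt^{2+u}\ge1$ and $1\ge t^{u+s_1}\ge\varepsilon$. From now on let $v>u+2$. For the remaining terms, $\delta\le n^{-c}$.

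*Step 2. Random regression functions.* Put $h=\delta^{1/(2\beta)}\le b$. Choose a smooth $\phi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)^2=1$, and set

$$f_\theta(x)=\sqrt\delta\,\kappa(x)\sum_j\theta_j\phi(x/h-j).$$

The $\theta_j$ are i.i.d., take finitely many values, and have the same first $q$ moments as $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Moment matching is used in this way by Wang et al. (2008), and such partitions of unity by Aronow and Lopatto (2026). We have

$$f_\theta\in\mathrm{Lip}_\beta(C),\qquad|f_\theta|\le C\sqrt\delta,\qquad Ef_\theta=0,\qquad Ef_\theta^2=\delta\kappa^2 .$$

We use two families $P_\theta$. In each, $\bar P=EP_\theta$.

The *Gaussian family* is $P_\theta(\cdot|x)=\mathcal N(f_\theta(x),1)$. Let $P^0(\cdot|x)=\mathcal N(0,1+\delta\kappa^2(x))$. The variable $\sum_j\theta_j\phi(x/h-j)$ has the first $q$ standard normal moments. Taylor expansion of the normal density in $L_1$ therefore gives

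$$\mathrm{TV}(\bar P,P^0)\le C\delta^{(q+1)/2}\le Cn^{-2}\tag{2.16}$$

for a large fixed $q$.

Put $\pi=\delta^{s_2/2}$. For $p<\infty$, the *heavy-tailed family* is

$$P_\theta(\cdot|x)=(1-\pi)\mathcal N(0,1)+\pi R_\theta(\cdot|x).$$

Here $R_\theta$ is supported on $\{-\tau,0,\tau\}$, with $\tau=C_2\sqrt\delta/\pi$ and

$$R_\theta(\pm\tau|x)=\frac13\pm\frac{f_\theta(x)}{2\pi\tau}+\frac{f_\theta(x)^2}{2\pi\tau^2}.$$

This defines a probability law if $C_2$ is large. The mean of $P_\theta(\cdot|x)$ is $f_\theta(x)$, and its variance is the constant $1-\pi+2\pi\tau^2/3$. Its $p$-th moment is bounded because $\pi\tau^p=C_2^p$. The law $P^0=\bar P$ is also admissible: its mean is zero and its variance is larger by $\delta\kappa^2$.

In both families, $\sigma^2(x_0)$ differs by $\delta$ between $P_\theta$ and $P^0$. By (2.16), we may replace $P^0$ by $\bar P$ in all comparisons at a cost $o(1)$.

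*Step 3. The second term of $r_0$.* Use the Gaussian family, with densities $p_\theta$ and $\bar p$. For independent $\theta,\theta'$, put

$$H(\theta,\theta')=\iint\frac{(p_\theta-\bar p)(p_{\theta'}-\bar p)}{\bar p}\,dy\,dx .$$

Then $EH=0$. By Cauchy–Schwarz and convexity of the $\chi^2$ divergence, the inner integral is $O(\delta)$. Thus $H$ depends on at most $C(b/h)^d$ independent variables, and changing one changes $H$ by at most $C\delta h^d$. The bounded differences inequality for exponential moments gives

$$1+\chi^2(EP_\theta^n,\bar P^n)=E(1+H)^n\le Ee^{nH}\le\exp(Cn^2\delta^{2+u+v}).$$

This yields $n^{-2/(2+u+v)}$ and finishes the proof for (R).

*Step 4. The last term in (A).* From now on use the Gaussian family if $p=\infty$ and the heavy-tailed family otherwise. In both cases, for $x\in\operatorname{supp}\kappa$ we can write

$$P_\theta(\cdot|x)=(1-\pi')R^0+\pi'R_\theta(\cdot|x),\qquad\pi'\le C\pi.\tag{2.17}$$

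Here $\pi'$ and $R^0$ do not depend on $\theta$, and $R_\theta(\cdot|x)$ depends on it only through $f_\theta(x)$. In the Gaussian case, take as the common component the pointwise minimum of the densities of $\mathcal N(t,1)$ over $|t|\le C\sqrt\delta$.

Mark the observations in $\operatorname{supp}\kappa$ that come from the second component. The adversary can generate these marks from their conditional law given the sample. Call a marked point *isolated* if no other marked point has its design point within sup-distance $2h$. The adversary redraws the responses of all marked points that are not isolated, independently from $ER_\theta(\cdot|X_i)$.

Different isolated points depend on disjoint sets of coefficients $\theta_j$. After averaging over $\theta$, the modified sample therefore has exactly the law $\bar P^n$. The expected number of changes is at most

$$Cn^2\pi^2b^dh^d=Cn^2\delta^{u+v+s_2}\le C\eta\,\varepsilon n .$$

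For small $\eta$, the budget is exceeded with probability at most $1/10$, in which case the adversary does nothing. This finishes the proof for (A).

*Step 5. The last term in (H).* The contamination must now be chosen before sampling. We add random clumps of outliers under both hypotheses, so that their difference imitates the dependence caused by $f_\theta$.

Let $I$ run over the $K\le C(b/h)^d$ cubes of the lattice $h\mathbb Z^d$ that meet $\operatorname{supp}\kappa$. Put $\mu=n\pi h^d$. By the choice of $\delta$,

$$K\mu^2\le Cn^2\delta^{u+v+s_2}\le C\eta\,\frac{\varepsilon n}{\log n}.\tag{2.18}$$

We may assume that the last term of (1.10) exceeds $\varepsilon^{1/(u+s_1)}$. Then, with $C_\eta$ depending also on $\eta$,

$$\mu\le\frac\varepsilon{\pi b^d}\le C_\eta\delta^{s_1-s_2/2}\le C_\eta n^{-c}.\tag{2.19}$$

Let $\mathcal A$ be the space of finite complex measures on finite multisets of points in $[0,1]^d\times\mathbb R$. Give it the total variation norm and the convolution induced by superposition of multisets. It is a commutative Banach algebra, whose unit $1$ is the point mass at the empty set.

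For a finite signed measure $\nu$ on single points, put

$$\langle\nu\rangle=\nu-\nu([0,1]^d\times\mathbb R)\,1 .$$

This map is linear and $\|\langle\nu\rangle\|\le2\|\nu\|$. If $\nu\ge0$, then $\exp\langle\nu\rangle$ is the law of the Poisson process with intensity $\nu$.

Set

$$A_I=\big\langle2n(P_\theta-\bar P)|_{I\times\mathbb R}\big\rangle,\qquad Z(z)=E\exp\Big(z\sum_IA_I\Big).$$

Then $EA_I=0$, and $\|A_I\|\le C\mu$ by (2.17). Moreover, $A_I$ depends only on the $\theta_j$ at the vertices of $I$. Call two cubes adjacent if they share a vertex.

*(a) A logarithm of $Z$.* We show that $Z(z)=\exp\Psi(z)$ for $|z|\le c/\mu$, with $\Psi$ analytic, $\Psi(0)=0$ and $\|\Psi\|\le K$. The argument is the induction of Dobrushin (1996).

Put $B_I=e^{zA_I}-1$. By reducing $c$ we can make all $\|B_I\|$ at most a prescribed constant $\zeta>0$. For a set $S$ of cubes, let $Z_S=E\prod_{I\in S}(1+B_I)$. We claim that every $Z_S$ is invertible and

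$$\|Z_SZ_{S\setminus\{I\}}^{-1}-1\|\le1/2\qquad(I\in S).\tag{2.20}$$

Expand the product and separate the connected component $\mathcal C$ containing $I$. By independence,

$$Z_S=Z_{S\setminus\{I\}}+\sum_{\substack{\mathcal C\subset S\text{ connected}\\ I\in\mathcal C}}\Big(E\prod_{I'\in\mathcal C}B_{I'}\Big)Z_{S\setminus\mathcal C^+},$$

where $\mathcal C^+$ consists of $\mathcal C$ and its neighbors. Induction on $|S|$ gives $\|Z_{S\setminus\mathcal C^+}Z_{S\setminus\{I\}}^{-1}\|\le2^{3^d|\mathcal C|}$. At most $C^i$ connected sets of size $i$ contain $I$. The norm in (2.20) is thus at most $\sum_{i\ge1}(C2^{3^d}\zeta)^i$, which is at most $1/2$ for small $\zeta$. This proves the claim.

Now add the cubes one at a time. Summing the power series logarithms of the ratios in (2.20) gives $\Psi$.

*(b) Reduction to powers.* Write $\Psi(z)=\sum_j\Psi_jz^j$. Then $\Psi_1=0$, and Cauchy's estimates give $\|\Psi_j\|\le K(C\mu)^j$. By (2.18) and (2.19), there is a fixed $J$, independent of $\eta$, such that $\sum_{j>J}\|\Psi_j\|=o(1)$.

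The element $j!\Psi_j$ is the sum of the joint cumulants of $(A_{I_1},\dots,A_{I_j})$ over all $j$-tuples of cubes. Such a cumulant vanishes unless the cubes form a connected set. For $j\le J$, this leaves at most $CK$ tuples.

Each remaining cumulant is a real linear combination, with bounded sum of absolute coefficients, of finitely many products of $j$ elements $\langle\nu\rangle$ with $\|\nu\|\le C\mu$. Apply the Jordan decomposition to each $\nu$, and then the identity

$$x_1\cdots x_j=\frac1{j!}\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\Big(\sum_{i\in S}x_i\Big)^j .$$

We obtain finite representations, with probability measures $\nu_{ji}$ and real $c_{ji}$,

$$\Psi_j=\sum_ic_{ji}\langle\nu_{ji}\rangle^j,\qquad\sum_i|c_{ji}|\le CK\mu^j,\qquad2\le j\le J.\tag{2.21}$$

*(c) From powers to clumps.* We use the duality between polynomial inequalities and moment matching, as in Wu and Yang (2016). Let now $M=\lceil2\log n\rceil$, so that $M\ge J$ for large $n$.

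For polynomials $R$ of degree less than $M$ on $[0,M/20]$, A. A. Markov's inequality gives $\|R'\|_\infty\le40M\|R\|_\infty$. Hence the functional $R\mapsto jR^{(j-1)}(0)$ has norm at most $CM^{j-1}$. By the Hahn–Banach and Carathéodory theorems, it is represented by a finitely supported signed measure $\varrho_j$ on this interval with $\|\varrho_j\|\le CM^{j-1}$.

Let $A\in\mathcal A$ with $\|A\|\le2$. In the series

$$\frac{e^{tA}-1}t=\sum_{i\ge1}\frac{t^{i-1}A^i}{i!},$$

the first $M$ terms integrate against $\varrho_j$ to $A^j$. For $0\le t\le M/20$, the remainder has norm at most $2\sum_{i\ge M}(e/10)^i\le3e^{-M}$. Consequently

$$\Big\|A^j-\int\frac{e^{tA}-1}t\,\varrho_j(dt)\Big\|\le CM^{j-1}e^{-M}.\tag{2.22}$$

By continuity, an atom at $0$ can be moved to a sufficiently small positive point without affecting this bound.

Insert (2.22) into (2.21). Since $\mu M\to0$, we obtain a finite sum

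$$\Psi(1)=\sum_\alpha a_\alpha\big(\exp\langle t_\alpha\nu_\alpha\rangle-1\big)+\mathcal R,\tag{2.23}$$

where the $\nu_\alpha$ are probability measures, $t_\alpha>0$ and $a_\alpha\in\mathbb R$. By (2.18),

$$\sum_\alpha|a_\alpha|t_\alpha\le CK\mu^2M\le C\eta\,\varepsilon n,\qquad\|\mathcal R\|\le o(1)+Cne^{-M}=o(1).\tag{2.24}$$

*(d) The priors.* Let the $N_\alpha$ be independent Poisson variables with means $|a_\alpha|$, independent of $\theta$. Define the random measures

$$\Gamma_\pm=\sum_{\alpha:\ \pm a_\alpha>0}N_\alpha t_\alpha\nu_\alpha .$$

They satisfy

$$E\exp\langle\Gamma_\pm\rangle=\exp\Big(\sum_{\pm a_\alpha>0}|a_\alpha|\big(\exp\langle t_\alpha\nu_\alpha\rangle-1\big)\Big).$$

Hence (2.23) yields

$$E\exp\langle2nP_\theta+\Gamma_-\rangle=e^{\mathcal R}\,E\exp\langle2n\bar P+\Gamma_+\rangle .$$

The two expectations are the laws of Poisson processes with random intensities $2nP_\theta+\Gamma_-$ and $2n\bar P+\Gamma_+$. They differ in norm by at most $e^{\|\mathcal R\|}-1=o(1)$.

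By (2.24) and Markov's inequality, $\Pr(\|\Gamma_\pm\|>2n\varepsilon)\le1/20$ for small $\eta$. Condition each prior on the complementary event. Its normalized intensity is then a Huber contamination of $P_\theta$, respectively $\bar P$, with a fraction at most $\varepsilon$ of outliers. This is admissible in (H), since part of the uncontaminated law can be included in $Q$.

Each process has at least $n$ points with probability $1-o(1)$. Order the points at random and keep the first $n$. Given the intensity, this produces an i.i.d. sample from its normalization. The two mixture laws of the $n$ observations therefore have $\mathrm{TV}\le1/10+o(1)$.

All the $o(1)$ terms are uniform in $\varepsilon$. This gives the last term of (1.10) and proves the theorem. ∎
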